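# Multi-Bin Batching under Arbitrary Arrivals: Sharp Speed Thresholds for Mean Latency with Pausable Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In static batching, a server processes up to $B$ large language model (LLM) requests together, and a batch takes as long as its longest request. Multi-bin batching groups requests of similar length and is known to improve throughput in stochastic models. We compare its mean latency with that of the best offline schedule on arbitrary arrival sequences. We assume that lengths are known on arrival and that a server can pause a batch without changing its members.

In this model we determine how much faster the servers of an online policy must be to guarantee mean latency within a constant factor of optimal, uniformly in $B$ and in the lengths. The threshold is exactly $4$ for deterministic policies and exactly $e$ for randomized policies against an oblivious adversary. The lower bounds hold for all policies. The matching upper bounds are achieved by multi-bin batching with workload-independent bins and a credit rule for releasing batches.

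We also determine the worst-case gap to continuous batching. With $m$ servers of any fixed speed $s>1$, batch size $B\ge 8\lceil s\rceil$, and lengths within a factor $P$ of each other, the gap is $\Theta(1+(\log P)/m)$.

## 1 Introduction

LLM inference systems rely on batching to use their hardware efficiently. Under static batching, the members of a batch stay together until the longest one finishes, so mixing short and long requests wastes capacity. Guldogan, Kunde, Lee and Pedarsani (2024) proposed *multi-bin batching* as a remedy: requests are sorted into bins by length, and batches are formed within bins. For uniformly distributed lengths, they proved that throughput approaches the static-batching capacity as the number of bins grows. They left the end-to-end tradeoff between latency and throughput open.

Bins also have a cost. Suppose $B=4$ and requests of lengths 1, 2, 4 and 5 seconds arrive together. One mixed batch serves them in 5 seconds. If the bin boundaries are powers of two, the requests fall into four different bins. The server must then either spend 12 seconds on them or hold them for companions that may never arrive.

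This leads to the question we study: *how close to the optimal latency can an online batching policy stay on every workload, and does a restriction to fixed bins lose anything?*

We use the standard framework of speed augmentation (Kalyanasundaram and Pruhs, 2000). The online policy has servers of speed $s$ and is compared with the best offline schedule on servers of speed 1. For continuous batching, in which requests enter and leave a running batch freely, any $s>1$ suffices for a constant competitive ratio (Fox and Moseley, 2011). We show that static batching behaves differently.

We assume that lengths are known on arrival and that batches can be paused. Our contributions are as follows.

- **A latency guarantee for multi-bin batching.** With bin boundaries at the powers of two, our policy is constant-competitive at every speed above $4$ (Theorem 4.6). With random boundaries drawn once in advance, it is constant-competitive at every speed above $e$ (Theorem 5.2). The constants depend only on the speed.
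- **Matching lower bounds for all policies.** When $B$ and the range of lengths are unrestricted, no deterministic policy is constant-competitive below speed $4$, and no randomized policy is below speed $e$ (Theorem 6.2). Adaptive bins and mixed batches therefore cannot improve either threshold.
- **The gap to continuous batching.** At any speed $s>1$, multi-bin batching with fine geometric bins is within a factor $O(1+(\log P)/m)$ of the best continuous-batching schedule. Here $m$ is the number of servers and $P$ bounds the ratio of the longest length to the shortest. For $B\ge8\lceil s\rceil$ this order is optimal, even for offline static batching (Theorem 7.1).

For fixed $m$ and $s$, the best competitive ratio, in the worst case over $B$, is thus:

| Speed | Deterministic | Randomized |
|---|---|---|
| $1<s<e$ | $(\log P)^{\Theta(1)}$ | $(\log P)^{\Theta(1)}$ |
| $e<s<4$ | $(\log P)^{\Theta(1)}$ | $\Theta(1)$ |
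| $s>4$ | $\Theta(1)$ | $\Theta(1)$ |

## 2 Related Work

**LLM Inference and Scheduling.** Our starting point is the work of Guldogan et al. (2024). Their latency formula assumes Poisson arrivals and infinitely many servers, and their comparison with continuous batching (Yu et al., 2022) is experimental. Mitzenmacher and Shahout (2025) survey queueing problems in LLM serving. Christou et al. (2026) study the value of lookahead in online batching.

**Batching Machines.** Static batching is the parallel-batch machine of scheduling theory (Brucker et al., 1998), where latency is called flow time. Constant competitive ratios are known for total weighted completion time (Chen, Deng and Zang, 2004), and for total flow time when all jobs have the same length (Hertrich et al., 2020). To our knowledge, the speed needed for total flow time with arbitrary lengths had not been determined.

**Broadcast Scheduling.** The closest algorithmic work concerns requests with fixed types, where only requests of one type can be served together. Bansal, Krishnaswamy and Nagarajan (2014) give a constant-competitive algorithm at speed $1+\varepsilon$ for unbounded batches. Im and Moseley (2013) treat bounded batches with constant extra speed.

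Our algorithm borrows three ideas. Sharing capacity among the latest arrivals is due to Edmonds and Pruhs (2012). Prioritizing a batch by how long its fractional service took follows Bansal et al. Balancing each priority class across servers follows Avrahami and Azar (2007).

**Online Bidding and Aggregation.** The constants $4$ and $e$ are the optimal ratios for online bidding, attained by doubling and by randomly shifted geometric bids (Chrobak et al., 2008). Bienkowski et al. (2013, 2021) prove lower bounds for message aggregation on a line by repeating a single-phase game on ever shorter time scales. The later paper obtains the bound $4$ from bidding. We use that device within each round of our lower bound.

Those results concern additive costs, whereas speed is a constraint on every time interval. Passing from one to the other requires the superposition of many length scales in Section 6 and the martingale argument in Section 5.

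## 3 Problem Setup and the Credit-Based Multi-Bin Batching Algorithm

**Assumption 3.1.** The input is an arbitrary finite sequence of requests. Request $j$ arrives at time $r_j\ge0$ and has length $l_j>0$, which is revealed on arrival.

**Assumption 3.2.** There are $m$ identical servers. A batch $A$ is a set of at most $B$ requests that have arrived, and its members are fixed when it is formed. It needs $l(A)=\max_{j\in A}l_j$ units of work, and all its members finish when this work is done. At any time, a server works on at most one batch and a batch uses at most one server. A batch may be paused and resumed.

Pausing is an addition to the model of Guldogan et al. Without it, a deterministic single-server policy has unbounded ratio at every speed even for $B=1$, because many short requests can arrive just after a long one starts. Remark 4.1 gives the form of our guarantees when pausing is unavailable.

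If request $j$ finishes at time $C_j$, the total latency is $F=\sum_j(C_j-r_j)$. Let $\mathrm{OPT}$ be its minimum over all offline schedules at speed 1, so that $\mathrm{OPT}\ge\sum_jl_j$. A policy is *$c$-competitive at speed $s$* if, with servers of speed $s$, it achieves $\mathbb E[F]\le c\cdot\mathrm{OPT}$ on every fixed input. The optimum and the policies in our lower bounds may move a paused batch to another server. Our algorithm never does.

### 3.1 Credit-Based Multi-Bin Batching Algorithm

Fix boundaries $\cdots<p_{i-1}<p_i<\cdots$ that cover $(0,\infty)$ and satisfy $p_i\le3p_{i-1}$. Bin $i$ receives the lengths in $(p_{i-1},p_i]$, and we call $p_i$ its *price*. Let $q_i(t)$ be the number of requests waiting in bin $i$, and let $N(t)=\sum_iq_i(t)$. Bins earn credit, and a bin releases a batch when it can pay its price.

> **Algorithm 1: Credit-Based Multi-Bin Batching**
>
> **Input:** boundaries $(p_i)$, batch size $B$, credit rate $R$, and $\varepsilon\in(0,1/8]$.
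>
> 1. **Arrival.** Put the request in its bin, and push a token stamped with its arrival time onto that bin's stack.
> 2. **Earning.** While $N>0$, the $\lceil\varepsilon N\rceil$ youngest tokens in the whole system are *active*. Each earns credit for its bin at rate $R/\lceil\varepsilon N\rceil$.
> 3. **Batch formation.** The *window* of a nonempty bin $i$ is the longest period, ending now, throughout which $q_i$ has been at least half the current value of $\min\{B,q_i\}$. As soon as the bin holds $p_i$ units of unspent credit earned in its window:
>    - form a batch $A$ from its $\min\{B,q_i\}$ oldest requests, and pop that many tokens;
>    - spend its $p_i$ most recently earned unspent units;
>    - set the *key* $\kappa(A)=\max\{\theta(A),l(A)\}$, where $\theta(A)$ is the age of the oldest unit spent.
> 4. **Dispatch.** Batch $A$ has *rank* $k$ if $2^{k-1}<\kappa(A)\le2^k$. Send it to the server that has so far received the least total work of rank $k$. Each server runs one of its unfinished batches of smallest rank.

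Simultaneous events are processed one after another, and statements about periods and ages refer to this order. There are finitely many events. Every request is eventually batched, since some nonempty bin earns credit whenever $N>0$. Tokens leave a bin youngest first, although requests leave oldest first.

## 4 Latency Analysis

Latency is the time spent in a bin plus the time from batch formation to completion. Summed over requests, the first part equals $\int N\,dt$. We bound it by comparison with the following object, which will represent each of our benchmarks.

**Definition 4.1 (Reference).** A *reference of rate $\rho$* consists of times $C_j^*\ge r_j$ and nondecreasing functions $X_i^*$, one per bin. Writing $X_i^*[a,b]=X_i^*(b)-X_i^*(a)$, we require for every interval $[a,b]$:

- **(R1)** $\sum_iX_i^*[a,b]\le\rho(b-a)$.
- **(R2)** If $\nu$ requests of bin $i$ have $r_j\ge a$ and $C_j^*\le b$, then $X_i^*[a,b]\ge\lceil\nu/B\rceil p_i$.

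Its cost is $F^*=\sum_j(C_j^*-r_j)$.

Fix a reference. Let $n_i^*(t)$ count the requests of bin $i$ with $r_j\le t<C_j^*$. Let $N^*=\sum_in_i^*$, so that $\int N^*dt=F^*$. Let $X_i[a,b]$ be the credit that bin $i$ earns during $[a,b]$ in Algorithm 1, and let $\alpha_i(t)$ be its number of active tokens. Call the bin *behind* at time $t$ if $\alpha_i(t)>2n_i^*(t)$.

**Lemma 4.1.** *Suppose bin $i$ is behind at a time $t$ at which no event occurs. Let $t_1$ be the stamp of its oldest active token. Then $X_i[t_0,t]<X_i^*[t_0,t]$ for some $t_0\in[t_1,t]$.*

*Proof.* The active tokens of the bin are the top $\alpha_i(t)$ tokens of its stack. Just before the oldest of them was pushed, the bin therefore held $q_i(t)-\alpha_i(t)$ requests. The current window also begins with an arrival, just before which the bin held fewer than $q_i(t)/2$ requests.

Take the later of these two arrivals, and let $t_0$ be its time. From just before this arrival until time $t$, the queue has grown by at least $\alpha_i(t)/2>n_i^*(t)$.

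This period lies in the window, so the bin is never empty during it. Each of the $h\ge0$ batches formed in it therefore has exactly $B$ requests. Hence more than $hB+n_i^*(t)$ requests arrived during $[t_0,t]$, and more than $hB$ of them have $C_j^*\le t$. By (R2), $X_i^*[t_0,t]\ge(h+1)p_i$.

Of the credit earned during $[t_0,t]$, at most $hp_i$ has been spent. Less than $p_i$ is unspent, since otherwise another batch would be formed. Thus $X_i[t_0,t]<(h+1)p_i$. ∎

**Lemma 4.2.** *If $\rho\le(1-2\varepsilon)R$, then $\int N\,dt\le2F^*/\varepsilon^2$.*

*Proof.* Call a token *senior* if no active token is older than it. When $N>0$, there are $N-\lceil\varepsilon N\rceil+1\ge(1-\varepsilon)N$ senior tokens.

Fix a token with lifetime $[a,b]$, and fix a bin $i$. We claim that the credit earned by bin $i$ while it is behind and this token is senior is at most $X_i^*[a,b]$.

To see this, define the continuous functions
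$$f(t)=X_i[a,t]-X_i^*[a,t],\qquad \bar f(t)=\max_{a\le t'\le t}f(t').$$
At each time in question, other than an event time, Lemma 4.1 applies with $t_1\ge a$ and gives $f(t)<\bar f(t)$. Consider a component of the set $\{f<\bar f\}$, with endpoints $c<d$. On it $\bar f$ is constant and equals $f(c)$. So $f(d)\le f(c)$, that is, $X_i[c,d]\le X_i^*[c,d]$. Summing over components proves the claim.

Let $\beta(t)$ be the total earning rate of the bins that are behind. Sum the claim over bins and tokens. The token lifetimes add up to $\int N\,dt$, so (R1) gives
$$(1-\varepsilon)\int N\beta\,dt\le\rho\int N\,dt .$$
The bins that are not behind hold at most $2N^*$ active tokens. Hence $N\beta\ge R(N-2N^*/\varepsilon)$, and
$$(1-\varepsilon)\Big(\int N\,dt-\frac{2F^*}{\varepsilon}\Big)\le(1-2\varepsilon)\int N\,dt .$$
Rearranging completes the proof. ∎

The next two lemmas bound the time after batch formation.

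**Lemma 4.3.** *The batches of Algorithm 1 satisfy $\sum_A|A|\,\theta(A)\le4\int N\,dt$.*

*Proof.* Fix a bin $i$. For a batch $A$ formed at time $t$, call $(t-\theta(A),t)$ its *payment period*. This period lies in the window, so $q_i\ge|A|/2$ throughout it. It suffices to show that each time lies in at most two payment periods of the bin.

A batch with fewer than $B$ requests empties the bin, and no window extends past a moment when the bin was empty. The payment periods of these batches are therefore disjoint.

Now consider a maximal period during which $q_i\ge B/2$. Let $c(t)$ be the unspent credit earned since this period began. All of that credit lies in the current window. The function $c$ starts at zero and increases only continuously, and a batch is formed if it reaches $p_i$. So $c\le p_i$ always. Since the most recent credit is spent first, every batch formation resets $c$ to zero.

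A batch of size $B$ has exactly such a period, up to its formation, as its window. It therefore spends only credit earned since the previous batch of the bin. The payment periods of these batches are disjoint as well. ∎

We state the dispatch lemma for general items, each with a size and a positive key, because we use it again in Section 5.

**Lemma 4.4.** *Apply Step 4 to finitely many items on $m$ servers of speed at least $(1+\varepsilon)R/m$. Suppose that for all $a\le b$ and $w>0$, the items of key at most $w$ formed during $[a,b]$ have total size at most $R(b-a+w)$. Suppose also that either $m=1$, or $R\ge m$ and no size exceeds its key. Then an item of key $\kappa$ finishes within $10\kappa/\varepsilon$ of its formation.*

*Proof.* First let $m>1$. The total amounts of rank-$k$ work sent to two servers never differ by more than $2^k$. During any interval, a server therefore receives at most $2\cdot2^k$ more rank-$k$ work than the average. Summed over all ranks up to $k$, this excess is at most $4\cdot2^k$.

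Consider an item of rank $k$ that finishes at time $b$. Let $a$ be the last time, no later than its formation, just before which its server had no unfinished item of rank at most $k$. Throughout $[a,b]$, the server works on items of rank at most $k$ formed during $[a,b]$. Hence
$$(1+\varepsilon)\frac Rm(b-a)\le\frac Rm(b-a+2^k)+4\cdot2^k. \tag{1}$$
This gives $b-a\le5\cdot2^k/\varepsilon\le10\kappa/\varepsilon$. For $m=1$, inequality (1) holds without its last term, and the conclusion follows again. ∎

**Theorem 4.5.** *Let $\rho\ge m$. Run Algorithm 1 with $R=\rho/(1-2\varepsilon)$ on servers of speed at least $(1+4\varepsilon)\rho/m$. Under Assumptions 3.1 and 3.2, for every reference of rate $\rho$,*
$$F\le\frac{82}{\varepsilon^3}F^*+\frac{30}{\varepsilon}\sum_jl_j .$$

*Proof.* A batch of key at most $w$ formed during $[a,b]$ spends at least $l(A)$ units of credit earned during $[a-w,b]$. Also $(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$. So Lemma 4.4 applies and gives
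$$F\le\int N\,dt+\frac{10}{\varepsilon}\sum_A|A|\big(\theta(A)+l(A)\big).$$
Since $p_i\le3p_{i-1}$, we have $\sum_A|A|\,l(A)\le3\sum_jl_j$. Now apply Lemmas 4.3 and 4.2. ∎

**Theorem 4.6.** *Under Assumptions 3.1 and 3.2, for all $B$ and $m$, Algorithm 1 with $p_i=2^i$ and $R=4m/(1-2\varepsilon)$ is $112\varepsilon^{-3}$-competitive at speed $4+16\varepsilon$.*

*Proof.* Fix an optimal schedule, and let $C_j^*$ be its completion times. While it runs a batch $A$, let $A$ contribute to $X_i^*$ at rate $p_i/l(A)$ for every bin $i$ that contains a member of $A$.

The largest of these prices is less than $2l(A)$, so their sum is less than $4l(A)$. Thus (R1) holds with $\rho=4m$.

The $\nu$ requests in (R2) belong to at least $\lceil\nu/B\rceil$ batches. Each of these runs entirely within $[a,b]$ and contributes $p_i$. We therefore have a reference with $F^*=\mathrm{OPT}$, and Theorem 4.5 applies. ∎

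**Remark 4.1.** Suppose servers cannot pause, and choose a batch of smallest rank only when they become free. The right side of (1) then gains at most $l_{\max}=\max_jl_j$, for the batch already running at time $a$. All our upper bounds remain valid with an additional $l_{\max}/\varepsilon$ in mean latency.

## 5 Analysis under Random Bin Boundaries

The factor $4$ in Theorem 4.6 is the total price of all bins that a batch can meet, relative to its length. For a randomly shifted geometric sequence with ratio $e$, this factor has mean $e$. A bound on the mean is not enough, however, because an unlucky shift could overload the servers for the whole input. We therefore use independent shifts at distant length scales, and let the savings at one scale pay for the excess at another.

Let $L=\lceil1/\varepsilon\rceil$. For each integer $h$, independently draw a *cut* $y_h$ uniformly from $[hL,(h+1)L)$ and a *shift* $\omega_h$ uniformly from $[0,1)$. The bin boundaries are the numbers $e^y$ such that $y$ is a cut, or $y\in(\omega_h+\mathbb Z)\cap(y_h,y_{h+1})$ for some $h$.

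Call $[e^k,e^{k+1})$ *scale* $k$, and write $\ell_k=e^{k+1}$.

**Lemma 5.1.** *Consecutive boundaries have ratio at most $e$. Moreover, there is a random function $g$ with the following properties.*

1. *The prices of the bin containing $x$ and of all lower bins sum to at most $g(x)$.*
2. *We have $g(x)\le11x$ always, and $\mathbb E[g(x)]\le(e+2\varepsilon)x$.*
3. *The restrictions of $g$ to the scales in one residue class modulo $4L$ are mutually independent.*

The proof is given in Appendix A.1.

**Theorem 5.2.** *Let $\rho=(1+\varepsilon)(e+4\varepsilon)m$. Under Assumptions 3.1 and 3.2, for all $B$ and $m$, Algorithm 1 with these random boundaries and $R=\rho/(1-2\varepsilon)$ is $O(\varepsilon^{-8})$-competitive at speed $(1+4\varepsilon)\rho/m=e+O(\varepsilon)$.*

*Proof.* Fix the input and an optimal schedule. Both are independent of the boundaries. In this proof, "batch" means a batch of that schedule, and the scale of $A$ is the scale of $l(A)$. We consider only the finitely many scales from that of the shortest request to that of the longest.

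For every outcome of the boundaries we construct a reference of rate $\rho$, and we show that $\mathbb E[F^*]=O(\varepsilon^{-5})\,\mathrm{OPT}$. Theorem 4.5 then gives the result.

*Step 1: packages of credit.* In Step 2, each scale $k$ receives its own partition of the time axis $\mathbb R$ into intervals, called *frames*. For a frame $J$ of scale $k$, let $w_A$ be the work done during $J$ on a batch $A$ of scale $k$. Let $Y(J)=\sum_Aw_A$. Call $J$ *light* if $Y(J)\le11\ell_k/\varepsilon$, and *heavy* otherwise.

Each frame has a *package* of credit, defined as follows.

- **Light frames.** Each $A$ gives $p_iw_A/l(A)$ to every bin $i$ that it meets. The package has size at most
$$\Gamma(J)=\sum_Aw_A\,\frac{g(l(A))}{l(A)} .$$
- **Heavy frames.** Each $A$ gives $(n_{A,i}/B)\,p_iw_A/l(A)$ to bin $i$, where $n_{A,i}$ is the number of its members in that bin. In addition, every bin $i$ met by some $A$ with $w_A>0$ receives a single extra $p_i$. The package has size at most $eY(J)+11\ell_k\le(e+\varepsilon)Y(J)$.

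Define the *excess* by $\xi(J)=\Gamma(J)-(e+3\varepsilon)Y(J)$ for light frames, and $\xi(J)=0$ for heavy frames. Every package has size at most $(e+3\varepsilon)Y(J)+\xi(J)$. For a fixed light interval $J$, Lemma 5.1 gives
$$|\xi(J)|\le11Y(J),\qquad \mathbb E[\xi(J)]\le-\varepsilon Y(J). \tag{2}$$

*Step 2: choosing the frames.* Put $\sigma=\varepsilon/(4L)$ and $\Lambda_k=6000\,\ell_k/\varepsilon^2$. Treat each residue class of scales modulo $4L$ separately, in increasing order. For each scale $k$ we define a positive *surplus rate* $S_k(t)$, together with frames whose masses
$$\mu(J)=\int_JS_k\,dt$$
lie in $[\Lambda_k,2\Lambda_k]$.

For the first scale of the class, take $S_k\equiv\sigma$ and frames of length $\Lambda_k/\sigma$, with an endpoint at time 0. Given scale $k$, set
$$S_{k+4L}(t)=S_k(t)\Big(1-\frac{\xi(J)}{\mu(J)}\Big)\qquad\text{for }t\in J. \tag{3}$$
By (2), $|\xi(J)|\le\mu(J)/2$. So $S_{k+4L}$ is positive, and its integral over $J$ is $\mu(J)-\xi(J)\in[\Lambda_k/2,\,3\Lambda_k]$.

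To obtain the frames of scale $k+4L$, move outward from time 0 in both directions and merge consecutive frames until the new mass reaches $\Lambda_{k+4L}$. Since $3\Lambda_k\le\Lambda_{k+4L}$, the resulting masses lie in the required range.

The frames of one residue class are nested. By induction, the sum of the excesses of a scale-$k$ frame $J$ and of all its descendants is
$$\sigma|J|-\int_JS_{k+4L}\,dt\le\sigma|J| .$$
Apply this to the maximal frames contained in an interval $I$, in each of the $4L$ classes. The optimal schedule does at most $m|I|$ work during $I$. Therefore, for every outcome, the packages of all frames contained in $I$ have total size at most
$$(e+3\varepsilon)m|I|+4L\sigma|I|\le(e+4\varepsilon)m|I| . \tag{4}$$

*Step 3: frames are short in expectation.* The function $S_k$ and the frames of scale $k$ are determined by the restrictions of $g$ to earlier scales of the same residue class. Condition on these restrictions. By Lemma 5.1(3), the bounds (2) still hold.

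For $|x|\le1/2$ we have $(1-x)^{-2}\le1+2x+8x^2$. Hence a light frame satisfies, conditionally,
$$\mathbb E\Big[\Big(1-\frac\xi\mu\Big)^{-2}\Big]\le1-\frac{2\varepsilon Y}{\mu}+\frac{968\,Y^2}{\mu^2}\le1 ,$$
where the last step uses $\mu\ge\Lambda_k\ge484Y/\varepsilon$. For a heavy frame, the left side equals 1. By (3), $S_k(t)^{-2}$ is a supermartingale along the residue class. In particular, $\mathbb E[S_k(t)^{-2}]\le\sigma^{-2}$ for every fixed $t$.

Let $J_k(t)$ be the scale-$k$ frame containing $t$. If $|J_k(t)|>2y$, then this frame contains $[t-y,t]$ or $[t,t+y]$. On that interval the average of $S_k$ is at most $2\Lambda_k/y$. By Jensen's inequality, the average of $S_k^{-2}$ there is at least $(y/(2\Lambda_k))^2$. Markov's inequality gives
$$\Pr\big(|J_k(t)|>2y\big)\le2\Big(\frac{2\Lambda_k}{\sigma y}\Big)^2 .$$
Integrating this tail bound, we obtain
$$\mathbb E|J_k(t)|=O(\Lambda_k/\sigma)=O(\ell_k/\varepsilon^4). \tag{5}$$

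*Step 4: the reference.* Treat each nonzero package as an item with key $|J|$, formed at the right endpoint of its frame $J$. By (4), Lemma 4.4 applies to one virtual server of speed $\rho$, with $(e+4\varepsilon)m$ in place of $R$. This server delivers each package within $10|J|/\varepsilon$ of the end of its frame. Let $X_i^*$ be the cumulative credit it delivers to bin $i$. Then (R1) holds.

For a request $j$ in batch $A$, let $C_j^*$ be the time by which all packages to which $A$ contributes have been delivered. Each of these packages is formed no earlier than the start of $A$. It is therefore delivered entirely within $[r_j,C_j^*]$.

To check (R2), consider the batches containing the $\nu\ge1$ requests in question. If they contribute only to light frames, each gives $p_i$ in total to bin $i$, and there are at least $\lceil\nu/B\rceil$ of them. Otherwise, each gives at least $p_in_{A,i}/B$, and a heavy frame adds another $p_i$. The total is then at least $(\nu/B+1)p_i$. So (R2) holds in both cases.

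Finally, suppose $A$ has scale $k$, starts at $t_A$, and finishes at $C_A$. The frames to which it contributes lie within an interval that contains $t_A$ and has length at most
$$\Delta_A=(C_A-t_A)+|J_k(t_A)|+|J_k(C_A)| .$$
Hence $C_j^*\le t_A+(1+10/\varepsilon)\Delta_A$ for $j\in A$. The times $t_A$ and $C_A$ are deterministic, and $\ell_k\le e\,l(A)\le e\,(C_A-r_j)$. By (5),
$$\mathbb E[C_j^*-r_j]=O(\varepsilon^{-5})(C_A-r_j).$$
Summing over $j$ completes the proof. ∎

## 6 Lower Bound Analysis

We now show that the speeds $4$ and $e$ cannot be lowered by any policy. We use the following known facts about online bidding (Chrobak et al., 2008).

A *bid sequence* is a list of integers $1\le x_1<\dots<x_h=U$. For a *target* $u\in\{1,\dots,U\}$, let $\mathrm{cost}(u)$ be the sum of the bids up to and including the first one that is at least $u$.

**Lemma 6.1.** *(a) For $0<\gamma<4$ and all sufficiently large $U$, every bid sequence has a target $u$ with $\mathrm{cost}(u)\ge\gamma u$.*

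*(b) Let $u$ be random with $\Pr(u\ge v)=1/v$ for $v=1,\dots,U$. For $0<\gamma<e$ and all sufficiently large $U$, every bid sequence satisfies $\mathbb E[\mathrm{cost}(u)]\ge\gamma\,\mathbb E[u]$.*

A proof is included in Appendix A.2.

A bidding game can force a policy to do $\gamma$ times the necessary work, but only while the servers are almost always idle. We turn this waste into overload by running many games at once, at length scales too far apart to share batches usefully.

**Theorem 6.2.** *Under Assumptions 3.1 and 3.2, for every $s<4$ there is a constant $c>0$ with the following property. For all $m$, $B$ and $P$, every deterministic online policy at speed $s$ has competitive ratio at least*
$$c\cdot\min\Big\{B,\frac{\log P}{m}\Big\}^{c}$$
*on inputs whose lengths are within a factor $P$ of each other. For $s<e$, the same holds for randomized policies.*

*Proof.* Choose $\gamma\in(s,4)$ in the deterministic case and $\gamma\in(s,e)$ in the randomized case. Take $U$ from Lemma 6.1. Choose $\delta\in(0,1/2)$ so that
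$$\eta=\gamma\,\frac{1-\delta}{1+\delta}-s(1+\delta)>0 .$$
Put $\Phi=\lceil U/\delta\rceil$ and $H=4(\Phi+1)U/\delta$. All these constants depend only on $s$. For an integer $D\ge H$, define
$$Z=D^{U\Phi+1},\qquad K=2Z,\qquad G=4Z,\qquad \tau_\phi=D^{U(\Phi-\phi)+1}\quad(1\le\phi\le\Phi).$$
We prove a lower bound of $\eta D/(24U^2)$ whenever $B\ge Z$ and $P\ge G^{mK}$.

*The input.* There are $mK$ simultaneous *streams*, numbered $k=0,\dots,mK-1$. We describe stream $k$ with both lengths and times measured in units of $G^k$.

A stream is a sequence of consecutive *rounds*, starting at time 0. A round begins with $\Phi$ consecutive *phases*. At the start of phase $\phi$, for each $v=1,\dots,U$, a group of $Z/(\tau_\phi D^v)$ requests of length $v$ arrives.

*Checkpoint* $v$ occurs $\tau_\phi D^v$ after the start of the phase. The phase ends at checkpoint $u_\phi$, where the target $u_\phi\in\{1,\dots,U\}$ is chosen below. A phase lasts at most $Z$. Since $\tau_{\phi+1}D^U=\tau_\phi$, the phases after phase $\phi$ last at most $2\tau_\phi$ in total, and all phases of the round last at most $2Z$.

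After its last phase, the round continues without arrivals until its duration is
$$\frac{KW}{1-\delta},\qquad\text{where } W=U+\sum_\phi u_\phi .$$

In absolute units, fix $T$ so large that every possible round of every stream lasts at most $\delta T$. Each stream starts new rounds as long as the time is less than $T$. Its last round then ends in $[T,(1+\delta)T]$. Since $W/(1+\delta)\le\sum_\phi u_\phi\le W$, summing over all streams gives
$$\frac{1-\delta}{1+\delta}\,mT\le\sum_{\text{phases}}u\,G^k\le mT, \tag{6}$$
where $u$ is the target of a phase and $k$ is its stream.

*An offline schedule.* At the start of each phase, form one batch from its groups $v\le u_\phi$. At the end of the last phase of a round, form one batch from all remaining requests of that round, if there are any. A round has at most $Z\le B$ requests, so these batches are allowed. Their total length is at most $WG^k$.

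Assign $K$ streams to each server, and give preemptive priority to lower-numbered streams. In any interval of length $y$, stream $k$ forms batches of total length at most
$$\frac{(1-\delta)y}{K}+2(\Phi+1)UG^k ,$$
because at most two rounds overlap the interval only partly. A busy period of the streams up to $k$ on one server therefore has length $y$ satisfying $y\le(1-\delta)y+4(\Phi+1)UG^k$. So every batch of stream $k$ finishes within $HG^k$ of its formation.

Consider a phase with $\tau=\tau_\phi\ge H$ and target $u$, in the units of its stream.

- The groups $v\le u$ contain at most $2Z/(\tau D)$ requests, each with latency at most $\tau$.
- The other groups contain at most $2Z/(\tau D^{u+1})$ requests, each with latency at most $\tau D^u+3\tau\le2\tau D^u$.

The phase thus costs at most $6Z/D$ in these units. By (6),
$$\mathrm{OPT}\le6ZmT/D . \tag{7}$$

*The online policy.* A batch *counts* for a phase if its longest request belongs to that phase's stream and the batch is both formed and completed during the phase. Let $V$ be the total length of the counted batches, in the units of the stream. No batch counts for two phases.

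Call the phase *missed* if, for some $v\le u$, no counted batch of length at least $v$ has finished by checkpoint $v$. Let $M$ be the indicator of this event.

A batch containing a request from a higher stream takes at least $G/s>Z$ time units, which is longer than the phase. So in a missed phase, all of group $v$ is unfinished at checkpoint $v$. That group has total latency at least $Z$ in the units of its stream. Hence
$$F\ge Z\sum_{\text{phases}}MG^k. \tag{8}$$

We choose the targets so that every phase, given that it takes place, satisfies
$$\mathbb E[V+4U^2M]\ge\gamma\,\mathbb E[u]. \tag{9}$$
Observe first what happens if a phase runs to checkpoint $U$ without being missed. List its counted batches in order of completion. The successive record lengths form a bid sequence, and the batches finished by checkpoint $v$ have total length at least $\mathrm{cost}(v)$.

Against a deterministic policy, end the phase at the first checkpoint $u$ at which it is missed or $V\ge\gamma u$. By the observation and Lemma 6.1(a), this happens by checkpoint $U$. Then (9) holds without expectations. Since the policy is deterministic, this procedure defines a fixed input.

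Against a randomized policy, draw all targets independently from the distribution in Lemma 6.1(b). Condition on the policy's random choices, on all other streams, and on the earlier targets of this stream. Until the phase ends, the policy behaves as it would with $u=U$. If the phase would be missed with $u=U$, then $\mathbb E[M]\ge1/U$, which implies (9). Otherwise $V\ge\mathrm{cost}(u)$ for one fixed bid sequence, and Lemma 6.1(b) gives (9).

*The ratio.* The policy does at most $sm(1+\delta)T$ work by time $(1+\delta)T$. Multiply (9) by $G^k$, sum over phases, and apply (6). This gives
$$4U^2\,\mathbb E\Big[\sum_{\text{phases}}MG^k\Big]\ge\eta mT .$$
By (8), $\mathbb E[F]\ge\eta ZmT/(4U^2)$. Bound (7) holds for every choice of targets, so some fixed input has ratio at least $\eta D/(24U^2)$.

Both $Z$ and $K\log G$ are bounded by a fixed power of $D$. Taking the largest $D\ge H$ with $Z\le B$ and $G^{mK}\le P$ proves the theorem. If no such $D$ exists, then $\min\{B,(\log P)/m\}$ is bounded by a constant depending on $s$. In that case a single request, with ratio at least $1/s$, suffices. ∎

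## 7 Comparison with Continuous Batching

We model continuous batching by $mB$ slots of unit speed. A request may occupy any one slot at any time, and it leaves as soon as it has received $l_j$ units of work. Let $\mathrm{OPT}_{\rm c}$ be the optimal total latency in this model. Clearly $\sum_jl_j\le\mathrm{OPT}_{\rm c}\le\mathrm{OPT}$.

**Theorem 7.1.** *Under Assumptions 3.1 and 3.2, consider inputs whose lengths are within a factor $P$ of each other.*

*(a) For all $B$ and $m$, Algorithm 1 with $p_i=(1+\varepsilon)^i$ and $R=(1+2\varepsilon)m/(1-2\varepsilon)$, at speed $1+7\varepsilon$, satisfies*
$$F\le O(\varepsilon^{-5})\Big(1+\frac{\log P}{m}\Big)\mathrm{OPT}_{\rm c}.$$

*(b) For $s\ge1$ and $B\ge8\lceil s\rceil$, there is an input on which every static schedule at speed $s$, even an offline one, has $F=\Omega\big(1+(\log P)/m\big)\mathrm{OPT}_{\rm c}$. The implied constant depends only on $s$.*

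*Proof.* (a) The number $Q$ of bins that ever receive a request is $O((1+\log P)/\varepsilon)$. Fix an optimal continuous schedule, with completion times $C_j^{\rm c}$. For each of these $Q$ bins, let $X_i^*$ grow at rate
$$\frac{1+\varepsilon}{B}\cdot\#\{\text{requests of bin } i \text{ in service}\}+\frac{\varepsilon m}{Q}.$$
Then (R1) holds with $\rho=(1+2\varepsilon)m$.

For a request $j$ in bin $i$, set $C_j^*=C_j^{\rm c}+Qp_i/(\varepsilon m)$. In (R2) with $\nu\ge1$, the first term of the rate contributes at least $\nu p_i/B$, and the second contributes at least $p_i$. So this is a reference, and
$$F^*\le\Big(1+\frac{2Q}{\varepsilon m}\Big)\mathrm{OPT}_{\rm c}.$$
Since $(1+4\varepsilon)(1+2\varepsilon)\le1+7\varepsilon$, Theorem 4.5 gives the claim.

(b) We may round $s$ up to an integer. Let $d$ be the largest even integer with $K=4smd\le\log_2P$. If $d=0$, a single request gives ratio at least $1/s$, which suffices.

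Otherwise let $T=d2^K$. For $k=0,\dots,K-1$, stream $k$ has one request of length $2^k$ at every multiple of $d2^k$ in $[0,T)$. The total length is $KT/d=4smT$.

For continuous batching, assign $d/2$ streams to each of $8sm$ slots, with priority to shorter requests. On one slot, the streams up to $k$ bring at most $y/2+2^{k+1}$ work in any interval of length $y$. Every request thus has latency at most $4l_j$, and $\mathrm{OPT}_{\rm c}\le4\sum_jl_j$.

In a static schedule, call request $j$ *fast* if its latency is less than $d\,l_j$. A batch contains at most one fast request from each stream, so the fast members of $A$ have total length at most $2l(A)$. Every batch with a fast member finishes by time $T$. The fast requests therefore have total length at most $2smT$, which is half of the total. Hence
$$F\ge\frac d2\sum_jl_j\ge\frac d8\,\mathrm{OPT}_{\rm c}.\qquad∎$$

**Remark 7.1.** Since $\mathrm{OPT}_{\rm c}\le\mathrm{OPT}$, part (a) supplies the logarithmic upper bounds in the table of Section 1. It also shows that the wide range of lengths in Theorem 6.2 is necessary. When $m=\Omega(\log P)$, multi-bin batching at any fixed speed above 1 is constant-competitive even against continuous batching.

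## 8 Conclusion

For static batching with known lengths and pausable batches, the speed threshold for constant-competitive mean latency is $4$ for deterministic policies and $e$ for randomized policies. Multi-bin batching succeeds at every speed above these thresholds, with bins chosen before any request is seen. With finer bins, it also matches the optimal worst-case gap to continuous batching up to a constant factor, provided $B\ge8\lceil s\rceil$.

Our results are worst-case guarantees with unoptimized constants, and we have not evaluated the credit rule experimentally. The behavior exactly at the two thresholds remains open, as does the exponent of $\log P$ below them.

## A Appendix

### A.1 Proof of Lemma 5.1

On the logarithmic axis, every closed unit interval contains a cut or a retained grid point. Consecutive boundaries therefore have ratio at most $e$.

A half-open unit interval contains at most two cuts and at most three retained grid points. So the boundaries not exceeding $x$ sum to at most $5x/(1-1/e)<8x$.

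Let $p(x)$ be the smallest boundary that is at least $x$, and define
$$g(x)=p(x)+\sum_{i:\;xe^{-L}<p_i<x}p_i+8e^{-L}x .$$
Property 1 follows from the preceding bound. Since $L\ge8$, we also have $g(x)\le(e+8+8e^{-8})x\le11x$.

For the expectation, condition on the cuts, and suppose $y_h\le\ln x<y_{h+1}$. The first point of $\omega_h+\mathbb Z$ at or above $\ln x$ is uniform on $[\ln x,\ln x+1)$, and $\ln p(x)$ is no larger than this point. Hence $\mathbb E[p(x)]\le(e-1)x$.

On the logarithmic axis, the retained grid points have intensity $1$ and the cuts have intensity $1/L$. The middle term of $g(x)$ thus has mean at most
$$\Big(1+\frac1L\Big)\int_{-\infty}^{\ln x}e^y\,dy=\Big(1+\frac1L\Big)x .$$
Since $8e^{-L}\le1/L\le\varepsilon$, Property 2 follows.

On scale $k$, the function $g$ depends only on boundaries whose logarithms lie in $(k-L,k+2)$. These are determined by the pairs $(y_h,\omega_h)$ for which $[hL,(h+1)L)$ meets $(k-2L,k+2)$. For scales at least $4L$ apart, these sets of pairs are disjoint. This proves Property 3. ∎

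### A.2 Proof of Lemma 6.1

Put $x_0=0$.

(a) Suppose $\mathrm{cost}(u)<\gamma u$ for every target. Taking $u=x_{i-1}+1$ gives
$$x_1+\dots+x_i<\gamma(x_{i-1}+1). \tag{10}$$
Let $T_i=x_1+\dots+x_i-\gamma$. Then $T_i>0$ for $i\ge3$, and (10) says that $T_i<\gamma(T_{i-1}-T_{i-2})$.

The ratios $z_i=T_i/T_{i-1}$ exceed 1 for $i\ge4$. For $i\ge5$ they satisfy
$$z_i<\gamma\Big(1-\frac1{z_{i-1}}\Big)\le\min\Big\{\gamma,\ \frac\gamma4z_{i-1}\Big\}.$$
Since $\gamma<4$, the number $h$ of bids is bounded in terms of $\gamma$. By (10), so is $x_h=U$. This is impossible for sufficiently large $U$.

(b) Bid $x_i$ is paid exactly when $u\ge x_{i-1}+1$. Therefore
$$\mathbb E[\mathrm{cost}(u)]=\sum_{i=1}^h\frac{x_i}{x_{i-1}+1}.$$
Each term is at least 1, so the sum is at least $h$. Using $z\ge e\ln z$ and $x_i\ge i$, the sum is also at least
$$e\Big(\ln U-\sum_{i=1}^{h-1}\ln\Big(1+\frac1{x_i}\Big)\Big)\ge e\ln\frac Uh .$$
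Use the first bound when $h\ge e\ln U$ and the second otherwise. In both cases,
$$\mathbb E[\mathrm{cost}(u)]\ge e\ln U-e\ln(e\ln U).$$
Since $\mathbb E[u]=\sum_{v=1}^U1/v\le1+\ln U$, the claim holds for sufficiently large $U$. ∎
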